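# Tight Communication Bounds for Hierarchical Gradient Evaluation in Lightly Loaded Three-Phase Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recent hierarchical algorithms for three-phase optimal power flow (OPF) summarize each subtree by three real numbers and accept an error in the voltage gradient. We determine the order of the best possible error for every message length, as the loading $\lambda$ tends to zero. Suppose the coordinator measures the boundary flows and receives, in one pass, $m$ continuous real messages per subtree. The best error is then $\Theta(1)$ for $m\le2$, $\Theta(\lambda)$ for $m=3,4$, $\Theta(\lambda^2)$ for $5\le m\le22$, $\Theta(\lambda^3)$ for $23\le m\le34$, and zero for $m\ge35$. The upper bounds hold on every radial network with series lines and wye constant-power injections. The lower bounds hold for almost all impedances, provided some subtree has 30 three-phase lines and lies below two unclustered buses. Without continuity, we find the number of bits needed up to an additive constant. For iterative algorithms the threshold is five. Five numbers per iteration give local linear convergence to the exact regularized saddle point under a second-order condition. Four leave a solution error $\Omega(\lambda^2)$ if the steady state is continuous in the data and the coordinator retains no memory of the transient.

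## Nomenclature

| Symbol | Meaning |
|---|---|
| $s_j^\phi,\ U_j^\phi,\ v_j^\phi$ | Injection, rotated voltage, and squared voltage magnitude at bus $j$, phase $\phi$ |
| $\mu=\overline\mu-\underline\mu$ | Net multiplier of the voltage limits |
| $s_{[k]},\ \mu_{[k]}$ | Restrictions to subtree $k$, or to the unclustered buses if $k=0$ |
| $S_k,\ y_k$ | Net injection of subtree $k$, and its root voltage modulo rotation |
| $\chi_k,\ \pi_k$ | Prices of $y_k$ and $S_k$ |
| $\lambda$ | Bound on the normalized total loading |

## I. Introduction

Optimal power flow (OPF) on a large distribution feeder is often solved by primal-dual gradient iterations. Their expensive step multiplies the voltage multipliers by the sensitivities of all voltages to all injections. Zhou et al. [1] showed that in the lossless three-phase model [2] this product splits over subtrees. A regional controller (RC) sends a central coordinator (CC) one number per phase and receives six numbers in return.

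Liang, Zhou, and Zhao [3] added loss corrections to the gradient while keeping this exchange. Their bound on the distance to a local optimum contains a term proportional to the gradient error $e_1$, and they name more accurate gradients as future work. We ask how small that error can be in their architecture, and how much longer the messages must be to reduce it.

Exact gradients are available to a party that sees the whole network, through adjoint equations [4] or three-phase sensitivity equations [5]. Many distributed methods exchange boundary variables or their multipliers [6]–[8]. For voltage control, there are impossibility results for purely local rules [9], [10] and algorithms that use few bits [11]. We are not aware of an earlier lower bound relating message length to the accuracy of nonlinear power flow gradients.

Counting real-valued messages goes back to Mount and Reiter [12], Abelson [13], and Luo and Tsitsiklis [14]. Our use of the Borsuk–Ulam theorem follows DeVore, Howard, and Micchelli [15]. The new ingredient is a description of what a three-phase subtree has to report. It consists of 35 quantities at four different scales, and generically all of them can be varied independently without changing anything measured outside the subtree. This gives the following results.

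- We find the optimal order of the one-pass gradient error for every number of continuous messages, and the bit cost of every accuracy (Theorem 1). The lower bounds need light loading and a rank condition, which holds for almost all impedances on sufficiently large topologies (Lemma 3).
- On such networks, the evaluations of [1] and [3] both have error $\Theta(\lambda)$. No formula using three or four continuous messages has a better order, even with unlimited feedback from the CC.
- Five numbers per iteration remove the gradient bias in local convergence (Theorem 2). Four cannot do so in the steady-state model of Section IV, whether or not the algorithm uses gradients (Theorem 3).

Section II sets up the model. Section III treats gradient evaluation, and Section IV treats OPF algorithms. Section V works out an example, and Section VI concludes. Longer proofs are in the appendices.

## II. Modeling and Preliminaries

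### A. Power Flow Model and OPF Formulation

Consider a tree rooted at slack bus 0. Phases $a,b,c$ are identified with $0,1,2$. The phases of a bus are those of the line feeding it, and they form a subset of its parent's phases. A *node* is a bus-phase pair. Line $e$ has a complex symmetric series impedance $z_e$. Injections are wye-connected and of constant power. The slack voltage is $V_0^\phi=\alpha^\phi$, where $\alpha=e^{-\mathbf i2\pi/3}$.

Put $U_j^\phi=\alpha^{-\phi}V_j^\phi$ and $w_e^{\phi\psi}=\alpha^{\psi-\phi}z_e^{\phi\psi}$. Let $W_{jh}$ be the sum of $w_e$ over the common part of the paths from the root to $j$ and $h$. The phasor form of the nonlinear model in [3] is

$$U_j^\phi=1+\sum_{h,\psi}W_{jh}^{\phi\psi}\,\overline{s_h^\psi/U_h^\psi},\qquad v_j^\phi=|U_j^\phi|^2. \tag{1}$$

Choose the power base so that $\sum_e\max_{\phi,\psi}|z_e^{\phi\psi}|\le1$ along every path from the root. We assume $\|s\|_1\le\lambda\le\lambda_0$ for a small absolute constant $\lambda_0$. Then (1) has a unique solution near $U=\mathbf 1$, and it is real-analytic in $s$ (Appendix A). Gradients and ranks are taken over the reals, with $\mathbb C=\mathbb R^2$.

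The OPF problem minimizes a separable, strongly convex $C^2$ cost $f(s)$ subject to $\underline v\le v(s)\le\overline v$ and $s\in\mathcal Y$. Here $\mathcal Y\subseteq\{\|s\|_1\le\lambda\}$ is a product of compact convex sets. Its regularized Lagrangian is

$$\mathcal L_\epsilon=f(s)+\underline\mu^\top(\underline v-v(s))+\overline\mu^\top(v(s)-\overline v)-\tfrac\epsilon2\big(\|\underline\mu\|_2^2+\|\overline\mu\|_2^2\big).$$

Write $\boldsymbol z=(s,\underline\mu,\overline\mu)$ and $T=(\nabla_s\mathcal L_\epsilon,-\nabla_{\underline\mu}\mathcal L_\epsilon,-\nabla_{\overline\mu}\mathcal L_\epsilon)$. The primal-dual iteration is

$$\boldsymbol z(t+1)=\operatorname{Proj}\big[\boldsymbol z(t)-\sigma T(\boldsymbol z(t))\big], \tag{2}$$

with projection onto $\mathcal Y$ times the nonnegative orthant. Once voltages are measured, its only nonlocal term is

$$g(s,\mu)=\nabla_s\big(\mu^\top v(s)\big).$$

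### B. Hierarchical Evaluation Schemes

As in [1], [3], the non-slack buses are divided into unclustered buses and disjoint subtrees $k=1,\dots,K$. Subtree $k$ consists of a root $n_k$ and all its descendants. The rest of the network sees it as the injection

$$S_k^\phi=U_{n_k}^\phi\sum_{h\text{ in subtree }k}s_h^\phi/U_h^\phi$$

at $n_k$. Replacing each subtree by this injection gives the *reduced tree*.

All parties know the impedances. RC $k$ knows $s_{[k]}$, $\mu_{[k]}$, and the voltage phasors in its subtree. The CC knows $s_{[0]}$, $\mu_{[0]}$, and the voltage phasors of the reduced tree. It also measures every $S_k$, and we do not count these measurements as messages.

In a *one-pass scheme of width $m$*, each RC first sends a vector in $\mathbb R^m$ that is a continuous function of its data. The CC then outputs an estimate of $g_{[0]}$ and sends arbitrary replies. Finally, RC $k$ outputs an estimate of $g_{[k]}$. The scheme may depend on the network and on $\lambda$. Define

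$$E_m(\lambda)=\inf_{\text{schemes}}\ \sup_{\|s\|_1\le\lambda,\ \|\mu\|_1\le1}\|\hat g-g\|_\infty .$$

For a scheme that is linear in $\mu$, the supremum is the largest entrywise error of its sensitivity matrix. It is therefore the quantity $e_1$ of [3], measured entrywise.

Let $\operatorname{bits}(\delta,\lambda)$ be the least length of a binary message per RC that permits worst-case error at most $\delta$ in one pass. Binary encoders are arbitrary deterministic functions.

## III. Optimal Gradient Evaluation in Three-Phase Networks

### A. The Information Held by a Subtree

Write $U_{n_k}^\phi=e^{x^\phi}$ with $x=\rho+\mathbf i\theta$, and set $x^\phi=0$ on absent phases. Rotating all three phases by the same angle changes neither $S_k$ nor any voltage magnitude. These quantities thus depend on $x$ only through

$$y_k=(\rho^a,\rho^b,\rho^c,\ \theta^b-\theta^a,\ \theta^c-\theta^a)\in\mathbb R^5.$$

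The subtree's own power flow defines $S_k=\mathcal S_k(y_k,s_{[k]})$ and $F_k(y_k,s_{[k]})=\mu_{[k]}^\top v_{[k]}$. Set

$$\beta_k=\nabla_{y_k}F_k=(\beta_k^{\rm mag},\beta_k^{\rm ang})\in\mathbb R^3\times\mathbb R^2,\qquad D_k=\frac{\partial\mathcal S_k}{\partial y_k}\in\mathbb R^{6\times5}.$$

The matrix $D_k$ contains two scales, which Wirtinger derivatives separate. Define

$$G_k^{\phi\psi}=\frac{\partial\mathcal S_k^\phi}{\partial\bar x^\psi}\quad(\text{all }\phi,\psi),\qquad H_k^{\phi\psi}=\frac{\partial\mathcal S_k^\phi}{\partial x^\psi}\quad(\phi\ne\psi).$$

Rotation invariance says exactly that $\partial\mathcal S_k^\phi/\partial x^\phi=\sum_\psi G_k^{\phi\psi}-\sum_{\psi\ne\phi}H_k^{\phi\psi}$. Hence $D_k\leftrightarrow(G_k,H_k)$ is a fixed linear bijection. Collect

$$M_k=(\beta_k^{\rm mag},\beta_k^{\rm ang},G_k,H_k)\in\mathbb R^3\times\mathbb R^2\times\mathbb R^{18}\times\mathbb R^{12}.$$

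Give coordinate $i$ the degree $d_i=0,1,2,3$ according to which of these four blocks contains it.

To describe the leading terms, let $\xi$ be an injection profile on the subtree. For lines $e,f$ of the subtree, let $\Lambda_e$ be the diagonal matrix of the total of $\xi$ below $e$. Let $\Lambda_{ef}$ be that of the total below both $e$ and $f$. With "off" denoting the off-diagonal part, define

$$G^\circ(\xi)=\sum_e\Lambda_ew_e\bar\Lambda_e,\qquad H^\circ(\xi)=-\operatorname{off}\sum_{e,f}\Lambda_ew_e\bar\Lambda_{ef}\bar w_f\Lambda_f. \tag{3}$$

Let $\Omega_j$ be the sum of $w_e\bar\Lambda_e$ along the path from $n_k$ to $j$. Let $B(\xi)$ be the five-row matrix whose column for node $(j,\phi)$ is

$$\Big(2\mathbf e_\phi,\ \ \nabla_{(\theta^b,\theta^c)}\,2\operatorname{Re}\sum_\psi\Omega_j^{\phi\psi}e^{\mathbf i(\theta^\psi-\theta^\phi)}\Big|_{\theta=0}\Big). \tag{4}$$

**Lemma 1.** There is an absolute constant $C$ such that $\sum_k|M_{k,i}|\le C\lambda^{d_i}$ for all $i$ whenever $\|\mu\|_1\le1$. Moreover, with $s_{[k]}=\lambda\xi$, the map

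$$\Psi(\lambda,x;\xi,\mu_{[k]})=\big(S_k/\lambda,\ (M_{k,i}/\lambda^{d_i})_{i\le35}\big)\in\mathbb R^{41}$$

extends analytically to $\lambda=0$, and

$$\Psi(0,0;\xi,\mu_{[k]})=\Big(\sum_h\xi_h,\ B(\xi)\mu_{[k]},\ G^\circ(\xi),\ H^\circ(\xi)\Big).$$

*Proof:* See Appendix A.

The reduced tree defines functions $(y_k)_k=Y(s_{[0]},S)$ and $F_0(s_{[0]},S)=\mu_{[0]}^\top v_{[0]}$, both known to the CC. Put $Z=\partial Y/\partial S$, $\pi^0=\nabla_SF_0$, and $D=\operatorname{blkdiag}(D_k)$. The next lemma applies the adjoint method [4] at the subtree boundaries.

**Lemma 2.** We have $\|Z^\top D^\top\|_{\infty\to\infty}\le C\lambda^2\le\frac12$ and $\|D^\top Z^\top\|_{1\to1}\le C\lambda^2\le\frac12$. The unique solution of

$$\chi=\beta+D^\top\pi,\qquad\pi=\pi^0+Z^\top\chi \tag{5}$$

gives the exact gradient:

$$g_{[0]}=\nabla_{s_{[0]}}F_0+\Big(\frac{\partial Y}{\partial s_{[0]}}\Big)^{\!\top}\chi,\qquad g_{[k]}=\nabla_{s_{[k]}}F_k+\Big(\frac{\partial\mathcal S_k}{\partial s_{[k]}}\Big)^{\!\top}\pi_k. \tag{6}$$

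Suppose $\|\mu\|_1\le1$ and (5) is solved with $\hat M_k$ in place of $M_k$, where $|\hat M_{k,i}|\le|M_{k,i}|$. Then (6) has error $\|\hat g-g\|_\infty\le C\sum_k\|\hat M_k-M_k\|_1$. The constant $C$ is absolute.

*Proof:* See Appendix A.

### B. Matching Bounds

The lower bounds need nondegenerate impedances. For example, $\beta_k^{\rm ang}$ vanishes if there is no mutual impedance.

**Assumption 1.** Some subtree $k$ has a three-phase root, and the path to it begins $0\to1\to2$ with buses 1 and 2 unclustered. For this subtree:

- (i) $w_{01}$ is invertible, and $(\nu_1,\nu_2)\mapsto w_{01}^\top\nu_1+w_{12}^\top\nu_2$ is a bijection from $\mathbb R^3\times\mathbb R^3$ to $\mathbb C^3$;
- (ii) $B(\xi)$ has rank 5 for some $\xi$;
- (iii) the Jacobian of $\xi\mapsto(G^\circ,H^\circ)$ has rank 30 for some $\xi$.

**Lemma 3.** Fix a clustered tree in which some subtree has at least 30 three-phase lines and lies below two unclustered non-slack buses. Then Assumption 1 holds for all impedances outside the zero set of a nonzero real polynomial. For (i) and (ii), one three-phase line in the subtree suffices.

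*Proof:* See Appendix B.

**Theorem 1.**

(a) On every network, $E_m(\lambda)\le C\lambda^{d_{m+1}}$ for $m\le34$, and $E_{35}(\lambda)=0$. The constant is absolute, and replies of six numbers suffice.

Under Assumption 1, there are $c,\lambda_1>0$ depending only on the network such that the following hold for $0<\lambda\le\lambda_1$.

(b) $E_m(\lambda)\ge c\lambda^{d_{m+1}}$ for $m\le34$. Thus:

| $m$ | 0–2 | 3–4 | 5–22 | 23–34 | $\ge35$ |
|---|---|---|---|---|---|
| $E_m(\lambda)$ | $\Theta(1)$ | $\Theta(\lambda)$ | $\Theta(\lambda^2)$ | $\Theta(\lambda^3)$ | $0$ |

(c) For $m\le4$, the bound in (b) also holds for protocols with any number of rounds, if RC $k$ sends $m$ numbers in total and they depend continuously on $(s,\mu)$.

(d) For every $\delta>0$, with $\log^+=\max\{0,\log_2\}$,

$$\operatorname{bits}(\delta,\lambda)=3\log^+\frac1\delta+2\log^+\frac\lambda\delta+18\log^+\frac{\lambda^2}\delta+12\log^+\frac{\lambda^3}\delta+O(1),$$

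where $O(1)$ depends only on the network.

All these lower bounds hold even if every injection is a load ($\operatorname{Re}s,\operatorname{Im}s\le0$) and $\mu\le0$.

*Proof:* See Appendix C.

**Remark 1.** The schemes of [1] and [3] have width three, are smooth, and are exact at zero load. Their error on a fixed network is therefore $O(\lambda)$. Under Assumption 1, both are order-optimal for their width. The obstruction is $\beta^{\rm ang}$, the sensitivity to the two angles between phases. In a single-phase network, $\beta^{\rm ang}$ and $H$ vanish and $G$ is one complex number. There, Lemmas 1 and 2 give error $O(\lambda^2)$ with one number and zero error with three.

## IV. Hierarchical OPF Algorithm with the Shortest Messages

### A. A Five-Number Algorithm

An iterative algorithm need not transmit $D_k$. The RC can instead apply $D_k^\top$ to the price it received last, in the spirit of optimality condition decomposition [6].

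**Algorithm 1.** At iteration $t$, with all derivatives evaluated at $\boldsymbol z(t)$:

1. RC $k$ sends the five numbers $\chi_k(t)=\beta_k+D_k^\top\pi_k(t-1)$.
2. The CC computes $\pi(t)=\pi^0+Z^\top\chi(t)$ and returns the six numbers $\pi_k(t)$ to RC $k$.
3. The controllers evaluate (6) with $\chi(t),\pi(t)$, and the buses perform (2) with this estimate of $g$.

### B. Convergence Analysis and Lower Bound

**Theorem 2.** Let $\epsilon>0$, and let $\boldsymbol z^*$ be a saddle point of $\mathcal L_\epsilon$ with $\nabla_{ss}^2\mathcal L_\epsilon(\boldsymbol z^*)\succ0$. Let $\pi^*$ solve (5) at $\boldsymbol z^*$. For every sufficiently small $\sigma>0$, Algorithm 1 started near $(\boldsymbol z^*,\pi^*)$ converges linearly to $\boldsymbol z^*$.

*Proof:* See Appendix D.

A lower bound per iteration has to exclude spreading one long message over several iterations. We therefore count messages at equilibrium, as in [12].

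Consider a family of OPF instances that agree outside subtree $k$. An algorithm has *steady-state width $m$* on this family if:

- on each instance it settles at some $\hat s\in\mathcal Y$, and the message of RC $k$ settles at some $\hat M\in\mathbb R^m$;
- $(\hat s,\hat M)$ depends continuously on the instance;
- the part of $\hat s$ outside subtree $k$ is determined by $\hat M$ and the boundary flow $\hat S_k$.

The last condition is the sense in which the CC retains no memory of the transient. Replies are unrestricted, and the RC may signal through the physical flow.

**Theorem 3.** Let Assumption 1 hold, except possibly for (iii). There are $c,\lambda_1>0$ such that, for every $0<\lambda\le\lambda_1$ and $\epsilon\in[0,1]$, some family of instances has the following properties.

- The costs are $\frac12\|s-s^{\rm nom}\|_2^2$, and $\mathcal Y$ is a box of loads. The instances differ only in nominal injections and lower voltage limits inside subtree $k$.
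- Each $\mathcal L_\epsilon$ has a saddle point with multipliers of norm $\Theta(\lambda)$, and its primal part $s^*$ is unique. For $\epsilon=0$, $s^*$ is the global OPF optimum.
- Every algorithm of steady-state width at most four has $\|\hat s-s^*\|_2\ge c\lambda^2$ on some instance.

*Proof:* See Appendix E.

On this family, the algorithm of [3] has steady-state width three whenever it converges to a limit that is continuous in the data. Indeed, its multipliers outside the subtree vanish at a fixed point, so the three-number message determines the injections there. The bias term in [3, Theorem 1] is proportional to $\|\mu^*\|e_1$, and Theorem 3 shows that a bias of order $\|\mu^*\|\lambda$ is unavoidable at that width.

## V. Numerical Example

The first-order obstruction can be computed by hand. Take a path $0\to1\to n\to j$ with subtree $\{n,j\}$. Let $z_{01}=(R+\mathbf iX)I$, let $z_{1n}$ be diagonal, and let $z_{nj}^{ba}\ne0$.

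Inject a phase-$a$ current at $j$ and withdraw it at $n$, so that nothing flows upstream and $U_n=\mathbf 1$. Choose the current so that mutual coupling gives $U_j^b=1+\mathbf i\eta$. Reversing the current gives a second state, with $U_j^b=1-\mathbf i\eta$. Let $\mu$ be the unit vector at node $(j,b)$.

A small active injection $dp$ at node $(1,b)$ leaves phase $a$ unchanged and adds $(R+\mathbf iX)\,dp$ to $U_j^b$. The exact gradients in the two states are therefore $2R\pm2\eta X$. Yet the CC's measurements agree in the two states, and so does the message of [3], which equals $(0,1-\eta^2,0)$.

For $X=3R$ and $\eta=0.03$, the gradients divided by $2R$ are as follows.

| Evaluation | First state | Second state |
|---|---|---|
| Lossless [1] | 1 | 1 |
| Loss-corrected [3] | 0.9991 | 0.9991 |
| Exact | 1.09 | 0.91 |

Any rule based on that message and those measurements errs by at least 9% of $2R$ in one of the states.

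## VI. Conclusion

For generic, sufficiently large three-phase feeders at light loading, the order of the one-pass gradient error improves exactly at 3, 5, 23, and 35 numbers per subtree. For exact steady states, two angle prices must be added to the three numbers used so far.

We have not optimized the constants or the requirement of 30 lines. Special impedance families may need shorter messages. Heavy loading, delta connections, and transformers remain to be studied.

## Appendix A: Proofs of Lemmas 1 and 2

All constants in this appendix are absolute.

*Basic estimates.* Consider the whole network, a subtree, or the reduced tree. Let its root voltage be $e^x$ with $\|x\|_\infty\le1$, and let its injections satisfy $\|s\|_1\le2\lambda$. Compute $W$ from its own root, and put $u_j^\phi=U_j^\phi e^{-x^\phi}$. With entrywise powers, the power flow equation is

$$u=\mathbf 1+A\bar u^{-1},\qquad A_{jh}^{\phi\psi}=W_{jh}^{\phi\psi}\,\bar s_h^\psi\,e^{-x^\phi-\bar x^\psi}.$$

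In the $\infty$-norm, $\|A\|\le C\lambda\le1/8$. The right side is then a $\frac12$-contraction of the ball $\|u-\mathbf 1\|\le\frac12$, as in the standard argument of [16]. Its fixed point is analytic by the implicit function theorem, and $u=\mathbf 1+A\mathbf 1+O(\lambda^2)$. By uniqueness, the solution for the whole network restricts to the solutions for the subtrees and the reduced tree.

Differentiation gives

$$du=(dA)\bar u^{-1}-A(\bar u^{-2}d\bar u),\qquad\|du\|\le4\|dA\|\le C(\lambda\|dx\|_\infty+\|ds\|_1). \tag{7}$$

Hence all entries of $Z$, $\partial Y/\partial s_{[0]}$, and $\partial\mathcal S_k/\partial s_{[k]}$ are $O(1)$, and $\|\pi^0\|_\infty\le C\|\mu\|_1$.

*Proof of Lemma 1.* In a subtree, $v_j^\phi=e^{2\rho^\phi}|u_j^\phi|^2$. By (7), its derivatives in $\rho$ are $2v_j^\phi\mathbf e_\phi+O(\lambda)$. Its derivatives in $\theta$ are those of $2e^{2\rho^\phi}\operatorname{Re}(A\mathbf 1)_j^\phi$, up to $O(\lambda^2)$. This gives

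$$\|\beta_k^{\rm mag}\|\le C\|\mu_{[k]}\|_1,\qquad\|\beta_k^{\rm ang}\|\le C\lambda\|\mu_{[k]}\|_1,$$

and the leading term (4).

Next, (7) gives

$$\frac{\partial u_j^\phi}{\partial\bar x^\psi}=-\sum_hA_{jh}^{\phi\psi}+O(\lambda^2).$$

For $\eta\ne\phi$, row $(j,\phi)$ of $\partial A/\partial x^\eta$ vanishes. Only the second term of (7) then remains, so

$$\frac{\partial u_j^\phi}{\partial x^\eta}=-\sum_{h,\psi}\frac{A_{jh}^{\phi\psi}}{(\bar u_h^\psi)^2}\,\overline{\Big(\frac{\partial u_h^\psi}{\partial\bar x^\eta}\Big)}=\sum_{h,\psi,l}A_{jh}^{\phi\psi}\bar A_{hl}^{\psi\eta}+O(\lambda^3).$$

At fixed injections, $d\mathcal S_k^\phi=-\sum_js_j^\phi(u_j^\phi)^{-2}du_j^\phi$. Therefore

$$\|G_k\|\le C\lambda\|s_{[k]}\|_1,\qquad\|H_k\|\le C\lambda^2\|s_{[k]}\|_1.$$

Setting $x=0$ and expanding each $W$ as a sum over lines gives the leading terms (3). Summing the four bounds over $k$ proves the first claim. Finally, each numerator in $\Psi$ is analytic and vanishes to the required order at $\lambda=0$, so each quotient is analytic. ∎

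*Proof of Lemma 2.* We have $\|Z^\top\|_{1\to\infty}\le C$, and Lemma 1 gives $\|D^\top\|_{\infty\to1}\le C\lambda^2$. This proves the norm bounds and the unique solvability of (5).

Treat $y$ and $S$ as independent variables in

$$F_0+\sum_kF_k+\chi^\top\big(Y(s_{[0]},S)-y\big)+\sum_k\pi_k^\top\big(\mathcal S_k(y_k,s_{[k]})-S_k\big).$$

This function equals $\mu^\top v$ on power flow solutions, and (5) says that it is stationary in $y$ and $S$. The chain rule gives (6).

If $\|\mu\|_1\le1$, then $\|\pi\|_\infty\le C$. The matrix $\hat D$ obeys the same bound as $D$, and

$$(I-\hat D^\top Z^\top)(\hat\chi-\chi)=(\hat\beta-\beta)+(\hat D-D)^\top\pi. \tag{8}$$

Thus $\|\hat\chi-\chi\|_1$ and $\|\hat\pi-\pi\|_\infty$ are at most $C\sum_k\|\hat M_k-M_k\|_1$. Substitution in (6) finishes the proof. ∎

## Appendix B: Proof of Lemma 3

After $\xi$ is fixed, each condition follows from the nonvanishing of minors that are polynomial in the impedances. It suffices to exhibit one symmetric choice of impedances for each condition. The choice need not be physical or normalized.

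For (i), take $w_{01}=I$ and $w_{12}=\mathbf iI$.

For (ii), let $e=(n_k,j)$ be a three-phase line, and let $\xi$ be the unit vector at $(j,a)$. The three root columns of $B$ are $(2\mathbf e_\phi,0,0)$. The columns for $(j,b)$ and $(j,c)$ end in $(2\operatorname{Im}w_e^{ba},0)$ and $(0,2\operatorname{Im}w_e^{ca})$. The rank is 5 when both imaginary parts are nonzero.

For (iii), define the single-line terms

$$Q_2=\Lambda w\bar\Lambda,\qquad Q_3=\operatorname{off}(\Lambda w\bar\Lambda\bar w\Lambda).$$

We first show that their values, over symmetric $z$ and diagonal $\Lambda$, span $\mathbb R^{18}$ and $\mathbb R^{12}$ respectively. Fix $\phi\ne\eta$ and $\omega,\zeta\in\{1,\mathbf i\}$. Set $\Lambda^\phi=1$, and let unlisted entries of $z$ be zero.

- If $z^{\phi\phi}=\omega$, the only nonzero entry of $Q_2$ is $Q_2^{\phi\phi}=\omega$.
- If $z^{\phi\eta}=z^{\eta\phi}=\omega$ and $\Lambda^\eta=\bar\zeta\alpha^{\eta-\phi}$, the nonzero entries of $Q_2$ are $(Q_2^{\phi\eta},Q_2^{\eta\phi})=(\omega\zeta,\omega\bar\zeta)$.
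- If $z^{\phi\phi}=\zeta$, $z^{\phi\eta}=z^{\eta\phi}=1$, and $\Lambda^\eta=\omega\alpha^{\eta-\phi}$, the nonzero entries of $Q_3$ are $(Q_3^{\phi\eta},Q_3^{\eta\phi})=(\omega\zeta,\omega\bar\zeta)$.

The four pairs $(\omega\zeta,\omega\bar\zeta)$ form a real basis of $\mathbb C^2$, which proves the spanning claim.

Number 30 three-phase lines of the subtree so that every line precedes those below it. Give the other lines zero impedance. The matrices $\Lambda_1,\dots,\Lambda_{30}$ can be prescribed independently through $\xi$. For $e<f$, the matrix $\Lambda_{ef}$ is either $\Lambda_f$ or zero.

Choose pairs $(\hat w_e,\hat\Lambda_e)$ whose values $Q_{2,e}$, $e\le18$, form a basis of $\mathbb R^{18}$, and whose values $Q_{3,e}$, $e\ge19$, form a basis of $\mathbb R^{12}$. We suppress the cross terms in (3) by separating scales. For $t>0$ and real $r_e$, set

$$\gamma_e=t^e,\qquad\tau_e=t^{18.5-e},\qquad\Lambda_e=r_e\frac{\gamma_e}{\tau_e}\hat\Lambda_e,\qquad w_e=\frac{\tau_e^2}{\gamma_e}\hat w_e.$$

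Term $e$ of $G^\circ$ is $\gamma_er_e^2Q_{2,e}$. For $e\le f$, terms $(e,f)$ and $(f,e)$ of $H^\circ$ are fixed matrices times $\tau_e\gamma_fr_er_f^2$.

We have $\tau_{e'}/\tau_e=O(t)$ for $e'<e$, and $\gamma_f/\gamma_e=O(t)$ for $f>e$. Hence, at $r=\mathbf 1$,

$$\frac1{\gamma_e}\frac{\partial(G^\circ,H^\circ)}{\partial r_e}=\big(2Q_{2,e},\ -\tau_e(3Q_{3,e}+O(t))\big).$$

For $e\le18$, this tends to $(2Q_{2,e},0)$ as $t\to0$. For $e\ge19$, it tends to $(0,-3Q_{3,e})$ after division by $\tau_e$. The 30 limits are independent, so the rank is 30 for small $t$. ∎

## Appendix C: Proof of Theorem 1

For (a), each RC sends the first $m$ coordinates of $M_k$. The CC sets the others to zero, solves (5), and returns $\hat\pi_k$. Lemmas 1 and 2 give the claim.

From here on, constants may depend on the network, $\lambda$ is sufficiently small, and $k$ is the subtree of Assumption 1. We use the Borsuk–Ulam theorem: every continuous map from the sphere $\mathbb S^m\subset\mathbb R^{m+1}$ to $\mathbb R^m$ takes the same value at some pair of antipodal points.

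*Step 1: states that look identical from outside.* Conditions (ii) and (iii) each hold on a dense open set of profiles $\xi$. Choose $\xi^\circ$ satisfying both, with $\|\xi^\circ\|_1<1$ and with negative real and imaginary parts. Choose $\mu^\circ<0$ on the subtree with $\|\mu^\circ\|_1<\frac12$.

The map $\Psi(0,0;\cdot)$ has rank 41 at $(\xi^\circ,\mu^\circ)$. Indeed, the root injection moves only the first block, with rank 6. The multipliers move only the second block, with rank 5. The remaining injections move the last two blocks with rank 30.

By the implicit function theorem, there is $r>0$ such that

$$\Psi(\lambda,x;\xi,\mu_{[k]})=\Psi(0,0;\xi^\circ,\mu^\circ)+(0,p)$$

has a solution near $(\xi^\circ,\mu^\circ)$, continuous in $p\in[-r,r]^{35}$, for all small $(\lambda,x)$.

Set all injections outside the subtree to zero. Let $x=O(\lambda)$ be the logarithm of the voltage that the reduced tree produces at $n_k$ when $S_k=\lambda\sum_h\xi_h^\circ$. The subtree and reduced solutions then fit together into a solution of (1).

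We obtain a continuous family of states with loads only, $\|s\|_1\le\lambda$, $\mu_{[k]}\le0$, and $\|\mu_{[k]}\|_1\le\frac12$. Along this family, $S_k$, $U_{n_k}$, and all voltages outside the subtree are constant, while

$$M_{k,i}(p)=M_{k,i}(0)+\lambda^{d_i}p_i. \tag{9}$$

*Step 2: the gradient distinguishes these states.* Outside the subtree, let the multipliers vanish except for $\nu=(\mu_1,\mu_2)\in[-\frac1{12},0]^6$. All other subtrees have $M_{k'}=0$, so (5) reduces to block $k$, whose index we drop. We claim that, for all $p,p'$,

$$\max_\nu\|g_1(p,\nu)-g_1(p',\nu)\|\ge c\,\|M(p)-M(p')\|, \tag{10}$$

where $g_1$ is the gradient at bus 1.

At zero load, $dx=w_{01}\,d\bar s_1$. By (i), the matrix $\partial Y/\partial s_1$ thus has rank 5, with smallest singular value bounded below for small $\lambda$. The reduced tree is in the same state at $p$ and $p'$. Equations (6) and (8) therefore give

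$$\|g_1-g_1'\|\ge c\,\|(\beta-\beta')+(D-D')^\top\pi'\|, \tag{11}$$

where primes refer to $p'$.

At zero load, $\pi^0=2w_{01}^\top(\mu_1+\mu_2)+2w_{12}^\top\mu_2$. By (i), the linear map $\nu\mapsto\pi^0$ has a bounded inverse for small $\lambda$. As $\nu$ varies,

$$\pi'=(I-Z^\top D'^\top)^{-1}(\pi^0+Z^\top\beta')$$

therefore covers a ball whose radius is bounded below and whose center is bounded.

Let $\Gamma$ be the left side of (10). Comparing (11) at opposite points of this ball gives $\|D-D'\|\le C\Gamma$. Applying (11) at its center then gives $\|\beta-\beta'\|\le C\Gamma$. This proves (10).

*Step 3: proof of (b) and (c).* Restrict $p$ to the sphere of radius $r$ in its first $m+1$ coordinates. The message of RC $k$ is continuous in $p$ and independent of $\nu$. By Borsuk–Ulam, some $p$ and $-p$ produce the same message. For every $\nu$, the CC then outputs the same estimate of $g_1$ in both states.

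By (9), $\|M(p)-M(-p)\|_2\ge2r\lambda^{d_{m+1}}$. By (10), for some $\nu$ the estimate is wrong by at least $c\lambda^{d_{m+1}}$ in one of the two states. This proves (b).

If $m\le4$, then $D$ is constant on this sphere, so (11) separates the states already at $\nu=0$. Fix $\nu=0$ and apply Borsuk–Ulam to all $m$ numbers sent by RC $k$ during the protocol. These numbers and the fixed outside data determine the CC's output. This proves (c).

*Step 4: proof of (d).* For the upper bound, round each $M_{k,i}$ toward zero to a multiple of $\delta/(35CK)$. By Lemma 1, coordinate $i$ takes $\log^+(\lambda^{d_i}/\delta)+O(1)$ bits. By Lemma 2, the error is at most $\delta$.

For the lower bound, place a grid of spacing $C'\delta$ in the box (9), with $C'$ a large constant. By (10), distinct grid points need distinct messages. The grid has at least $\prod_i\max\{1,c\lambda^{d_i}/\delta\}$ points. Taking logarithms finishes the proof. ∎

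## Appendix D: Proof of Theorem 2

The symmetric part of the Jacobian of $T$ is $\operatorname{blkdiag}(\nabla_{ss}^2\mathcal L_\epsilon,\epsilon I)$. Thus $T$ is $\kappa$-strongly monotone on a ball around $\boldsymbol z^*$, for some $\kappa>0$. For feasible $\boldsymbol z$ in this ball, the saddle point condition gives

$$\langle T(\boldsymbol z),\boldsymbol z-\boldsymbol z^*\rangle\ge\kappa\|\boldsymbol z-\boldsymbol z^*\|_2^2.$$

Let $\Pi(\boldsymbol z)$ be the exact price from (5). It is Lipschitz on the ball. Define

$$r_t=\|\boldsymbol z(t)-\boldsymbol z^*\|_2,\qquad\Delta_t=\|\boldsymbol z(t+1)-\boldsymbol z(t)\|_2,\qquad q_t=\|\pi(t-1)-\Pi(\boldsymbol z(t))\|_\infty .$$

The error of $\chi(t)$ is $D^\top$ times the error of $\pi(t-1)$. The error of $\pi(t)$ is $Z^\top D^\top$ times that error. Let $\hat T_t$ be the operator value used by the algorithm. By Lemma 2, there is $L\ge1$ such that, while the iterates lie in the ball,

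$$\|\hat T_t-T(\boldsymbol z(t+1))\|_2\le L(q_t+\Delta_t),\qquad q_{t+1}\le\tfrac12q_t+L\Delta_t.$$

The projection inequality gives $r_{t+1}^2\le r_t^2-\Delta_t^2-2\sigma\langle\hat T_t,\boldsymbol z(t+1)-\boldsymbol z^*\rangle$. Strong monotonicity and Young's inequality then yield

$$(1+\sigma\kappa)r_{t+1}^2\le r_t^2-\Delta_t^2+\frac{2\sigma L^2}\kappa(q_t^2+\Delta_t^2).$$

Also $q_{t+1}^2\le\frac12q_t^2+2L^2\Delta_t^2$. Put $P_t=(1+\sigma\kappa)r_t^2+q_t^2/(4L^2)$. For $\sigma\le\kappa/(32L^4)$,

$$P_{t+1}\le r_t^2+\frac34\cdot\frac{q_t^2}{4L^2}\le\max\Big\{\frac1{1+\sigma\kappa},\frac34\Big\}P_t.$$

Nonexpansiveness of the projection gives $r_{t+1}\le C(r_t+q_t)$ whenever $\boldsymbol z(t)$ is in the ball. If the initial $P_t$ is small, induction therefore keeps all iterates in the ball. ∎

## Appendix E: Proof of Theorem 3

*The family.* Write $n=n_k$. Choose a profile $\xi^\circ$ supported on subtree $k$ and bus 1, with negative real and imaginary parts there. Require $\|\xi^\circ\|_1\le\frac12$ and $\operatorname{rank}B(\xi^\circ)=5$. Let $J$ be five subtree nodes whose columns in $B(\xi^\circ)$ are independent. Let $\mathcal Y$ be the box in which each real coordinate lies between that of $2\lambda\xi^\circ$ and zero.

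Fix a small constant $r>0$. For $(\eta,\nu)$ on the unit sphere $\mathbb S^{10}\subset\mathbb C^3\times\mathbb R^5$, we first prescribe a saddle point and then choose data that produce it.

Set $\underline\mu=r\lambda(2\cdot\mathbf 1+\nu)$ on $J$, and set all other multipliers to zero. Put $s_n^*=\lambda(\xi_n^\circ+r\eta)$, and $s_h^*=\lambda\xi_h^\circ$ for $h\ne1,n$. Define $s_1^*$ by

$$s_1^*=\lambda\xi_1^\circ-g_1(s^*,\mu). \tag{12}$$

On $\mathcal Y$, both $g(\cdot,\mu)$ and its Lipschitz constant are $O(r\lambda)$. For small $r$, the right side of (12) is thus a contraction of the box at bus 1. Its fixed point is continuous in $(\eta,\nu)$.

Inside the subtree, set $s^{\rm nom}=s^*+g(s^*,\mu)$. Elsewhere, set $s^{\rm nom}=\lambda\xi^\circ$. On $J$, set $\underline v=v(s^*)+\epsilon\underline\mu$. Give all other voltage limits the values $0.95^2$ and $1.05^2$, which are slack on $\mathcal Y$ for small $\lambda$. The data outside the subtree do not depend on $(\eta,\nu)$.

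By construction, the prescribed multipliers maximize $\mathcal L_\epsilon(s^*,\cdot)$, and $s^*$ is stationary in every coordinate that is not fixed. At these multipliers, $\nabla_{ss}^2\mathcal L_\epsilon=I+O(\lambda)$ throughout $\mathcal Y$. Hence $s^*$ is the unique minimizer over $\mathcal Y$, and we have a saddle point. Since saddle points form a product set, the primal part is unique.

*The bound.* Suppose an algorithm of steady-state width at most four has error at most $\delta$ on the whole family. Padding its message if necessary, we obtain a continuous map $(\eta,\nu)\mapsto(\hat S_k,\hat M)$ from $\mathbb S^{10}$ to $\mathbb R^{10}$. By Borsuk–Ulam, two antipodal instances have the same $\hat S_k$ and $\hat M$, and hence the same $\hat s_1$. Mark the second instance by primes. Since $S_k$ is Lipschitz in $s$,

$$\|s_1^*-s_1^{*\prime}\|+\|S_k^*-S_k^{*\prime}\|\le C\delta.$$

The reduced tree then gives $\|y_k^*-y_k^{*\prime}\|\le C\delta$. The subtree injections other than $s_n$ agree at the two saddle points. Thus $S_k-s_n$ is the same Lipschitz function of $y_k$ at both, and

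$$2r\lambda\|\eta\|=\|s_n^*-s_n^{*\prime}\|\le C\delta,\qquad\|s^*-s^{*\prime}\|\le C\delta. \tag{13}$$

Subtract the two copies of (12). Because $g$ is linear in $\mu$ and Lipschitz in $s$, (13) yields

$$\|g_1(s^*,\mu-\mu')\|\le C\delta.$$

The multiplier $\mu-\mu'$ equals $-2r\lambda\nu$ on $J$ and vanishes elsewhere. For this multiplier $F_0=0$, so (5) and (6) give

$$g_1=(\partial Y/\partial s_1)^\top(I-D^\top Z^\top)^{-1}\beta .$$

As in Appendix C, this implies $\|g_1\|\ge c\|\beta_k\|$. Since $x=O(\lambda)$ and $B$ does not depend on the root injection, Lemma 1 gives

$$\beta_k=\operatorname{Diag}(1,1,1,\lambda,\lambda)\,\big(B(\xi^\circ)+O(\lambda)\big)(\mu-\mu').$$

The columns indexed by $J$ are independent, so $\|\beta_k\|\ge c\lambda^2\|\nu\|$. Hence $\lambda^2\|\nu\|\le C\delta$. Together with (13) and $\|\eta\|_2^2+\|\nu\|_2^2=1$, this gives $\delta\ge c\lambda^2$. ∎
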